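# How Much Unlabeled Data Does a Noisy Mixture of Experts Need? An All-or-Nothing Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy mixture of experts (MoE) model, the covariates follow a Gaussian mixture, and the cluster of a point is a noisy indicator of which of $K$ linear experts generates its response. The model was designed to exploit unlabeled data, yet the known convergence rate for its experts does not depend on how much unlabeled data is available.

We determine this dependence. Suppose that $n$ of $N$ observations in dimension $p$ are labeled, and that the experts are sparse and may be arbitrarily close. Up to a power of $\log p$, the minimax error is $n^{-1/(4K-2)}$ when $N\le cp^2$ and $n^{-1/(2K)}$ when $N\ge Cp^2$. The first rate is attainable without unlabeled data, and the second cannot be improved with an infinite amount. If the cluster means are separated, the same jump occurs at $N\asymp p$. If in addition the clusters determine the experts exactly, the rate jumps to $n^{-1/2}$. The main step is a lower bound showing that, below the threshold, the covariates are essentially no more informative than a subcritical random graph of pairwise queries.

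## 1 Introduction

A mixture of experts divides a prediction problem among a few simple models and lets a gate decide which one applies to each input (Jacobs et al., 1991). The two parts can differ greatly in complexity. An expert may involve a handful of variables, while the gate reads the whole input. When responses are expensive, one hopes that unlabeled inputs will take care of the gate and so reduce the number of responses needed for the experts.

Kwon, Mukherjee and Bien (2024) formalized this idea, starting from a method used in oceanography (Moore et al., 2001). In their *noisy MoE*, a transition matrix links the clusters of the covariates to the experts. They cluster the covariates and run least trimmed squares in each cluster. They prove a nearly parametric rate when each cluster has a majority expert, the noise is bounded, and the intercepts are far apart. They stress the importance of knowing when unlabeled data help, and they note that their rate does not involve the unlabeled sample size.

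Other existing theory does not settle the question. Sharp rates for unseparated mixtures concern models without a gate (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). Sharp results on semi-supervised Gaussian mixtures concern classification, where a label reveals the latent class (Lelarge and Miolane, 2019; Ţifrea et al., 2023; Azar and Nadler, 2024).

We show that the value of unlabeled data is all or nothing. The table gives the minimax error for the experts, with $n$ labeled points among $N$ in total. Each expert uses a bounded number of the $p$ covariates, and powers of $\log p$ are omitted.

| Model | Threshold $D$ | $N\le cD$ | $N\ge CD$ |
|---|---|---|---|
| General Gaussian clusters | $\asymp p^2$ | $n^{-1/(4K-2)}$ | $n^{-1/(2K)}$ |
| Separated cluster means | $p$ | $n^{-1/(4K-2)}$ | $n^{-1/(2K)}$ |
| Separated means, exact transitions | $p$ | $n^{-1/(4K-2)}$ | $n^{-1/2}$ |

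Below the threshold, an estimator that discards the unlabeled data is rate optimal. Above it, knowing the covariate distribution exactly brings no further gain. A constant-factor increase in $N$ therefore changes the exponent of $n$. To our knowledge, this is the first determination of how the minimax rate of an MoE depends on the unlabeled sample size.

Section 2 states the model and Section 3 describes the estimator. Section 4 presents the theorems and outlines the proofs. Section 5 reviews related work, and Section 6 discusses what remains open. Full proofs are in the appendix.

## 2 Model

We observe independent labeled points $\{(x_i,y_i)\}_{i=1}^n$ and unlabeled points $\{x_i\}_{i=n+1}^N$, with $2\le n\le N$, from

$$
\begin{aligned}
&\mathrm P(\tilde Z=j)=w_j,\qquad X\mid \tilde Z=j\ \sim\ N(\mu_j,\Sigma_j),\\
&\mathrm P(Z=k\mid \tilde Z=j,X)=\pi_{k|j},\qquad Y=\beta_Z^T\bar X+\epsilon .
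\end{aligned}\tag{1}
$$

Here $j,k\in\{1,\dots,K\}$, $X\in\mathbb R^p$, $\bar X=(1,X^T)^T$, and $\epsilon\sim N(0,1)$ is independent of $(X,Z,\tilde Z)$. The vector $\beta_k$ includes the intercept. All of $w_j,\mu_j,\Sigma_j,\beta_k$ and $\Pi=(\pi_{k|j})$ are unknown. The case $N=n$ is supervised learning, and $N=\infty$ means that the law of $X$ is known.

Let $f_j$ be the density of $N(\mu_j,\Sigma_j)$, and let $s(x)=\arg\max_j w_jf_j(x)$ be the Bayes rule. The oceanographers' model has *exact transitions*, $\Pi=I_K$.

The experts are identified only up to order. For two $K$-tuples $B=(b_k)$ and $B'=(b_k')$, put

$$
e(B,B')=\max_k\min_l\|b_k-b'_l\|,\qquad d_H(B,B')=\max\{e(B,B'),e(B',B)\}.
$$

Our loss is $d_H(\hat B,\beta)$, where $\beta=(\beta_1,\dots,\beta_K)$. When it is less than half the smallest distance between true experts, it equals the largest error after the best relabeling.

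## 3 Algorithm

The estimator uses the covariate clusters to build instruments for a family of moment equations. Let $\mathcal B$ be the set of tuples of experts allowed by Assumption 1 below, each expert having at most $s_0$ nonzero slopes. Write $v=s_0\log(ep/s_0)$. The constants $d_0,T,C_1$ are fixed in Appendix B. All minimizations may be carried out to within $1/N$.

**Algorithm 1.**

1. Set aside $\lfloor n/2\rfloor$ labeled points. Fit a Gaussian mixture to the remaining covariate vectors.
2. Extract a subspace $\hat E$ and weight functions $\hat\omega_j$ from the fit.
3. Use the points set aside to form the set $\mathcal C$ of tuples that pass the tests (2).
4. Return $\hat B\in\mathcal C$ minimizing $\sup_{B\in\mathcal C}e(\hat B,B)$. If $\mathcal C$ is empty, return any element of $\mathcal B$.

### 3.1 Estimation of Gates

Step 1 is a minimum distance fit in the manner of Yatracos (1985). Among the covariate laws allowed by the model, choose $\hat P$ to minimize the largest discrepancy from the empirical measure over a class of sets $\mathcal S$.

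When the cluster means are assumed separated, $\mathcal S$ is the class of half-spaces. Otherwise it consists of intersections of at most $6K$ sets of the form $\{q>0\}$ or $\{q\ge0\}$, with $q$ a quadratic polynomial. Set

$$
\hat E=\operatorname{span}(\hat\mu_1,\dots,\hat\mu_K),\qquad \hat\omega_j=\hat f_j\Big/\sum_l\hat f_l .
$$

### 3.2 Estimation of Experts

For a polynomial $F(x,y)$, obtain $F^\circ$ by replacing each $y^r$ with the monic Hermite polynomial $\mathrm{He}_r(y)$. Then $\mathrm E F^\circ(x,a+\epsilon)=F(x,a)$.

Let $\mathcal U$ consist of the vectors in $\mathbb R^{p+1}$ of norm at most $R$ whose slope part is an element of $\hat E$ plus a $2Ks_0$-sparse vector. Here $R$ is the bound in Assumption 1. The *test functions* of $B\in\mathcal B$ are

$$
g(x,y)=\omega(x)\,\mathbb 1\Big\{\max_{u\in U\cup V\cup B}|u^T\bar x|\le T\Big\}\prod_{u\in U}u^T\bar x\ \Big[\prod_{b\in B\cup V}(y-b^T\bar x)\Big]^\circ. \tag{2}
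$$

In this formula $\omega\in\{1,\hat\omega_1,\dots,\hat\omega_K\}$, and $U,V$ are lists from $\mathcal U$ with $|U|\le d_0$ and $|V|\le K-1$. Repetitions are allowed and counted.

Every test function of the true tuple has mean zero. We put $B$ in $\mathcal C$ if all its test functions have empirical mean at most $\varepsilon=C_1\sqrt{v/n}$ in absolute value.

## 4 Theory

Fix $K\ge2$, $\gamma\in(1/2,1)$, and $R\ge R_0(K,\gamma)$, where $R_0$ is a sufficiently large constant. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(K,\gamma,R)$. The quantities $n$, $N$, $p$, $1\le s_0\le p$ and $\Delta\in[0,1]$ are arbitrary.

**Assumption 1.** We have $\|\mu_j\|\le R$, and the eigenvalues of $\Sigma_j$ lie in $[1/R,R]$. Each $\beta_k$ has norm at most $R$ and at most $s_0$ nonzero slopes, and $\|\beta_k-\beta_l\|\ge\Delta$ for $k\ne l$.

**Assumption 2.** $\mathrm P(s(X)=k)\ge 1/R$ for every $k$.

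**Assumption 3.** $\mathrm P(Z=k\mid s(X)=k)\ge\gamma$ for every $k$.

Assumption 1 allows $\Delta=0$, and Assumption 2 is a balance condition. Assumption 3 is the majority condition of Kwon et al. (2024), with a margin.

We consider two parameter spaces, each with its own value of $D$.

- The **general model** consists of all parameters satisfying Assumptions 1–3. Here $D=p(p+1)/2$.
- The **separated-means model** also requires $\|\mu_j-\mu_l\|\ge1/R$ for $j\ne l$. Here $D=p$. The covariances remain unknown and unequal.

The minimax error $\mathfrak R(n,N)$ is the infimum of all $r$ for which some estimator satisfies $\mathrm P(d_H(\hat B,\beta)\le r)\ge0.9$ throughout the parameter space. Define

$$
\psi_m(t)=t\,\max\{\Delta,t^{1/m}\}^{1-m}.
$$

**Theorem 1.** *In either model there are constants $c,C$ such that*

$$
c\,\psi_m\big(\sqrt{1/n}\big)\ \le\ \mathfrak R(n,N)\ \le\ C\,\psi_m\big(\sqrt{v/n}\big),\qquad
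m=\begin{cases}2K-1,& N\le cD,\\ K,& N\ge CD.\end{cases}\tag{3}
$$

*Algorithm 1 attains both upper bounds. The upper bound with $m=2K-1$ holds for every $N\ge n$. The lower bound with $m=K$ holds for every $N\le\infty$.*

*Remark.* The two sides of (3) differ by a factor of at most $C\sqrt v$. The lower bounds use only constant experts. If the experts are confined to a known set of boundedly many variables, the proof gives (3) with $v=1$, and the bounds match up to constants.

**Corollary 1.** *Let $\Delta=0$ and $v=n^{o(1)}$. If $n\le cD$, then*

$$
\mathfrak R(n,N)=\begin{cases}n^{-1/(4K-2)+o(1)},& n\le N\le cD,\\ n^{-1/(2K)+o(1)},& CD\le N\le\infty.\end{cases}
$$

*If $n\ge CD$, the second rate holds for every $N\ge n$.*

### 4.1 Overview of the Proof of Theorem 1

The main difficulty is the lower bound for $N\le cD$. Take two configurations of constant experts, spaced on a scale $h$, whose mixing distributions share $2K-2$ moments. Their responses alone are indistinguishable when $nh^{4K-2}$ is small. We must show that the covariates do not separate them either.

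The usual argument compares each configuration with a model in which the covariates are pure noise. That comparison needs $nh^2\lesssim\sqrt D$, which fails by a polynomial factor when $n\asymp D$. We therefore compare the two configurations directly, in three steps.

1. Replace each covariate vector by a Gaussian observation of its cluster's $D$-dimensional parameter.
2. Replace each of the $D$ coordinates by a few noisy queries asking whether two random points share an expert.
3. Show that the queries form a forest with high probability, and that on a forest the likelihood depends only on the laws of small groups of responses with a common expert.

The two replacements lose almost no information. The third step works because the prior variance of a cluster's parameter is inversely proportional to the cluster's weight. Theorem 2 states the resulting inequality.

### 4.2 Explanation of the Main Result

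The integer $m$ is the order of the response moments that must be used. One mixture of $K$ constants has $2K-1$ unknowns, and each moment supplies one equation. Once the clusters can be told apart, there are $K$ mixtures with $K^2$ unknowns in total, and each order supplies $K$ equations. Order $K$ is then enough.

A rough estimate of the clusters suffices because the tests (2) have mean zero whatever instruments are used. Errors in the instruments affect only the power of the tests. This is why the gain is complete at $N=CD$. It is also why $Cp$ points suffice with separated means, although the gate then still has order $p^2$ parameters.

Theorem 1 accounts for the absence of $N$ from the rate of Kwon et al. (2024). In fixed dimension, the labeled covariates eventually pass the threshold by themselves. Moreover, when $\Delta\asymp1$ both values of $m$ give the parametric rate. Unlabeled data change the rate when the experts are close and $n\ll D\lesssim N$.

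### 4.3 Further Results

The lower bound is a case of an inequality that holds for arbitrary response distributions. Let $w$ be a probability vector with entries at least $1/(2K)$, and let $F_1,\dots,F_K$ be probability laws. Take exact transitions, with $Y\mid(X,Z=k)\sim F_k$.

Fix $\lambda\ge1$ and draw independent vectors $\vartheta_k\sim N(0,\lambda I_D/(w_kD))$.

- When $D=p$, let cluster $k$ be $N(\vartheta_k,I)$.
- When $D=p(p+1)/2$, identify $\mathbb R^D$ with the symmetric matrices under the Frobenius norm, and let cluster $k$ be $N(0,I+\vartheta_k)$.

With $L=10\sqrt{K\lambda}$, condition the prior on the event

$$
\mathcal E=\big\{\|\vartheta_k\|\le L,\ \ \|\vartheta_k-\vartheta_l\|^2\ge\lambda,\ \ \|\vartheta_k\|_{\rm op}\le L/\sqrt p\ \text{ for all }k\ne l\big\}.
$$

The last condition applies only in the matrix case. Let $\bar P$ be the law of the whole data set, averaged over this prior. Let $G_r=\sum_kw_kF_k^{\otimes r}$ be the law of $r$ responses that share a random expert. Define $\bar P'$ and $G'_r$ in the same way from a second specification $(w',F')$. We use Le Cam's divergence

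$$
\mathcal L(P,P')=\frac12\int\frac{(dP-dP')^2}{dP+dP'}.
$$

**Theorem 2.** *There are $c,C$, depending only on $(K,\lambda)$, such that for $n\le N\le cD$,*

$$
\mathcal L(\bar P,\bar P')\le C\frac ND+Cn\sum_{r=1}^n\Big(\frac{Cn}D\Big)^{r-1}\mathcal L(G_r,G_r').
$$

The unlabeled sample enters only through the first term, which is small throughout this range.

Theorem 2 uses exact transitions, so the slow rate already holds in the oceanographers' model. There the jump is larger.

**Theorem 3.** *In the separated-means model restricted to $\Pi=I_K$, the bounds in (3) hold with $m=2K-1$ for $N\le cp$ and with $m=1$ for $N\ge Cp$.*

## 5 Related Methods

### 5.1 Semi-supervised Mixtures

Castelli and Cover (1996) compared the value of labeled and unlabeled points in classification. For two symmetric Gaussian classes, Lelarge and Miolane (2019) found the limiting Bayes risk. In the same model, Ţifrea et al. (2023) showed that semi-supervised learning does not improve on the better of the supervised and unsupervised rates. Azar and Nadler (2024) found a computational benefit in a sparse version. In (1), the labels do not reveal the clusters, and the covariates alone say nothing about the experts.

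The orders $p$ and $p^2$ are familiar from clustering (Banks et al., 2018) and from density estimation (Ashtiani et al., 2020). Those results do not exclude learning the experts faster without recovering the clusters. Theorem 2 excludes it.

The proof of Theorem 2 builds on information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020) and on the $\chi^2$ description of less noisy channels (Makur and Polyanskiy, 2018). Our observations are not attached to the edges of a graph, so the work lies in constructing a query experiment that dominates them.

### 5.2 Supervised Mixtures

The rate $n^{-1/(4K-2)}$ for ordinary mixtures is due to Heinrich and Kahn (2018). We use the Hermite moment technique of Wu and Yang (2020). High-dimensional versions appear in Doss et al. (2023) and Bui (2026). Ho et al. (2022) and Nguyen et al. (2024) give rates for MoE models at a fixed true parameter in fixed dimension.

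The product in (2) follows the vanishing polynomials of Vidal et al. (2005). Variation in mixture weights is a known source of identification (Henry et al., 2014). Dimension-free identifiability of Gaussian mixtures, which is essentially the constant-coefficient case of Lemma 2, was proved by Bakshi et al. (2022).

## 6 Discussion

For sparse experts, the effect of unlabeled data on the minimax exponent is determined by whether $N$ exceeds a single threshold. The threshold is of order $p$ when the cluster means are separated, and of order $p^2$ when clusters may differ only in covariance.

The results have four limits. We do not describe the window $cD<N<CD$. The lower bounds apply to dense experts, but the factor involving $v$ in the upper bounds is then large, and we do not claim it is sharp. The noise law is assumed known. Finally, Algorithm 1 is a statistical construction, and we make no claim about its running time.

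## Appendix A. Preliminaries

Consider polynomials of bounded degree that depend on $x$ only through a subspace of bounded dimension. By Assumption 1, the projected cluster laws lie in a compact family of nondegenerate Gaussians. Hence the $L^1$, $L^2$ and $L^4$ norms of such a polynomial, under any cluster, are all comparable to its coefficient norm in orthonormal coordinates. We write $\|F\|$ for its $L^2$ norm under the law of $X$. Compactness also gives $\|\prod_l u_l^T\bar x\|\asymp\prod_l\|u_l\|$ for boundedly many factors.

**Lemma 1.** *Under Assumptions 2 and 3, $\|\Pi^{-1}\|\le C$, $w_j\ge c$, $\mathrm P(Z=k)\ge c$, and $\|f_j-f_l\|_1\ge c$ for $j\ne l$.*

*Proof.* Let $Q_{jk}=\mathrm P(\tilde Z=j\mid s(X)=k)$. The matrix $\Gamma=\Pi Q$ is column stochastic with diagonal entries at least $\gamma$. Thus $\|\Gamma u\|_1\ge(2\gamma-1)\|u\|_1$, so $\Pi^{-1}=Q\Gamma^{-1}$ and $Q^{-1}=\Gamma^{-1}\Pi$ are bounded.

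The matrix $J_{jk}=Q_{jk}\mathrm P(s(X)=k)=w_j\int_{\{s=k\}}f_j$ therefore has a bounded inverse. Multiplying it on the left by the coordinate vector $e_j^T$ gives $w_j\ge c$. Multiplying by $(e_j/w_j-e_l/w_l)^T$ gives $\|f_j-f_l\|_1\ge c$. Finally, $\mathrm P(Z=k)\ge\gamma/R$. ∎

**Lemma 2.** *Let $f_1,\dots,f_M$ be Gaussian densities in any dimension, with $\|f_j-f_1\|_1\ge\tau>0$ for $j\ge2$. Let $H_j$ be polynomials of degree at most $d$, with $\int|H_j|f_j\le1$ for all $j$ and $\int|H_1|f_1\ge\tau$. Then*

$$
\int\Big|\sum_jH_jf_j\Big|\ge c(M,d,\tau)>0 .
$$

*Proof.* By an affine change of variables, take $f_1$ to be standard. Let $q_j=\log(f_j/f_1)$, and let $\xi,\xi'$ be independent standard Gaussian vectors. For $j\ge2$,

$$
\operatorname{Var}q_j(\xi)=\tfrac12\|I-\Sigma_j^{-1}\|_F^2+\|\Sigma_j^{-1}\mu_j\|^2\ge c,
$$

since a small value would make the Kullback–Leibler divergence, and hence $\|f_j-f_1\|_1$, small.

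Put $x(\theta)=\xi\cos\theta+\xi'\sin\theta$, which is standard Gaussian for every $\theta$. The inequality of Carbery and Wright (2001) states that $\mathrm P(|q|\le t\|q\|_2)\le Crt^{1/r}$ for a nonzero Gaussian polynomial $q$ of degree at most $r$. Together with Markov's inequality, it shows that with probability at least $1/2$,

$$
|H_1(\xi)|\ge c,\qquad |q_j(\xi)-q_j(\xi')|\ge c\ \ (j\ge2),\qquad \int_0^{2\pi}|H_je^{q_j}|(x(\theta))\,d\theta\le C\ \ (j\ge1).
$$

On the curve $x(\theta)$, the $H_j$ and $q_j$ are trigonometric polynomials of bounded degree. It suffices to show that the three conditions force $\int|\sum_jH_je^{q_j}|\,d\theta\ge c'$.

Suppose instead that this integral tends to zero along a sequence. Absorb constants into the $H_j$ so that $\max q_j=0$. After passing to a subsequence, each $j$ falls into one of two cases.

- The polynomial $q_j$ converges. Then $H_j$ is bounded and may be assumed to converge. For $j\ge2$, the limit of $q_j$ is nonconstant.
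- We have $\|q_j\|_\infty\to\infty$ and $q_j/\|q_j\|_\infty\to q_*$. Then $\max q_*=0$, and $q_*(\theta)<0$ for all but finitely many $\theta$. For such a $\theta$, choose a closed arc $I$ on which $q_*>q_*(\theta)/2$. Equivalence of norms gives $|H_j(\theta)|\le C_I\int_I|H_j|\le C_I'e^{-\min_Iq_j}$. Hence $H_j(\theta)e^{q_j(\theta)}\to0$.

Fatou's lemma now yields an identity $H_1+\sum H_je^{q_j}\equiv0$, with $H_1\not\equiv0$ and every $q_j$ in the sum nonconstant.

Among all such identities, of any degree, take one with the fewest exponential terms. It has at least one, say term $j$. The operator $F\mapsto H_jF'-(H_j'+H_jq_j')F$ removes that term. It does not annihilate $H_1$, because $e^{q_j}$ has an essential singularity as a function of $e^{i\theta}$ and so is not a ratio of trigonometric polynomials. This contradicts minimality. ∎

In particular, distinct Gaussian densities are linearly independent over the polynomials.

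## Appendix B. Upper Bounds

### B.1 The covariate fit

**Lemma 3.** *For every $\delta>0$ there is $C_\delta$ with the following property. If $N\ge C_\delta D$, then with probability at least $0.95$, after relabeling, $\max_j\|\hat f_j-f_j\|_1\le\delta$ in the general model and $\max_j\|\hat\mu_j-\mu_j\|\le\delta$ in the separated-means model.*

*Proof.* The class $\mathcal S$ has VC dimension $O(D)$, and Step 1 uses at least $N/2$ points. With probability at least $0.95$, the true covariate law $P$ therefore satisfies

$$
\sup_{S\in\mathcal S}|\hat P(S)-P(S)|\le C\sqrt{D/N}.\tag{4}
$$

*General model.* Let $\phi_1,\dots,\phi_{2K}$ be the weighted component densities of $P$ and $\hat P$, and let $\phi_*$ be their maximum. For $\zeta>0$, partition $\mathbb R^p$ according to the first maximizing index and the integers $\lfloor\phi_l/(\zeta\phi_*)\rfloor$. There are at most $C_\zeta$ cells, and each belongs to $\mathcal S$.

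On a cell, the difference of the two mixture densities either has constant sign or is at most $2K\zeta\phi_*$ in absolute value. Thus

$$
\|\hat P-P\|_1\le CC_\zeta\sqrt{D/N}+4K\zeta,
$$

which can be made as small as desired.

If some $f_j$ were farther than $\delta$ from every $\hat f_l$, Lemmas 1 and 2, with constant polynomials, would give $\|\hat P-P\|_1\ge c(\delta)$. So each $f_j$ has a match. By Lemma 1, the matches are distinct when $\delta$ is small.

*Separated means.* Project onto the span of all true and fitted means. The projected mixtures lie in a compact family with separated means and weights bounded below. Two members of this family that agree on all half-spaces are equal, by the Cramér–Wold theorem, and so have the same components. The claim follows from (4) and compactness. ∎

With $\delta=1/(4R)$, the second conclusion implies that the true means remain $1/(2R)$ apart after projection onto $\hat E$.

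### B.2 The tests

Condition on Step 1. For fixed $\omega$ and fixed supports, the remaining factor in (2) has $O(s_0)$ real parameters. Its subgraph is described by boundedly many polynomial inequalities of bounded degree. Such a class has VC dimension $O(s_0)$ (Goldberg and Jerrum, 1995). The union over at most $e^{Cv}$ choices of supports has dimension $O(v)$.

The class has envelope $C(1+|y|)^{2K}$, whose second moment is bounded. Multiplying by the fixed function $\omega\in[0,1]$ does not increase covering numbers. The maximal inequality for VC classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) bounds the expected uniform deviation of the empirical means by $C\sqrt{v/n}$.

Choose $C_1$, after $d_0$ and $T$, so that this deviation is at most $\varepsilon$ with probability at least $0.95$. On that event $\beta\in\mathcal C$, and every test function of every $B\in\mathcal C$ has population mean at most $2\varepsilon$ in absolute value.

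For a test function of $B\in\mathcal C$, write

$$
q(x)=\prod_{u\in U}u^T\bar x,\qquad F_k(x)=\prod_{b\in B\cup V}(\beta_k-b)^T\bar x .
$$

The indicator in (2) vanishes with probability at most $C/T^2$. Hölder's inequality gives

$$
\big|\mathrm E[\omega(X)q(X)F_Z(X)]\big|\le2\varepsilon+CT^{-1/2}\max_k\|F_k\|,\tag{5}
$$

where $C$ does not depend on $T$. We take $T$ large enough to absorb the last term in each use below.

### B.3 The bound with $m=2K-1$

Fix $B\in\mathcal C$ and an index $j$, and let $d=\min_l\|\beta_j-b_l\|>0$. Let $\zeta$ be a small constant. One of the $K$ intervals $(\zeta^{i+1}d,\zeta^id]$, $0\le i<K$, contains none of the distances $\|\beta_k-\beta_j\|$. Call its right endpoint $\rho$. Every expert is then either *near*, meaning within $\zeta\rho$ of $\beta_j$, or *far*, meaning more than $\rho$ away.

Let $V$ list the far experts. Put $P_*=\prod_{b\in B\cup V}\|\beta_j-b\|$ and $q=F_j/P_*$. The function $q$ is a product of at most $2K-1$ linear forms with unit coefficient vectors in $\mathcal U$, so it is allowed once $d_0\ge2K$.

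For far $k$, we have $F_k=0$. For near $k$, expanding the product gives $\|F_k-F_j\|\le C\zeta P_*$, because every factor of $P_*$ is at least $\rho$. Therefore

$$
\mathrm E[qF_Z]\ge\mathrm E[\mathbb 1\{Z=j\}F_j^2]/P_*-C\zeta P_*\ge cP_*
$$

when $\zeta$ is small. By (5) with $\omega=1$, we get $P_*\le C\varepsilon$.

The elements of $B$ are $\Delta$-separated, so

$$
\prod_l\|\beta_j-b_l\|\ge d\max(d,\Delta/2)^{K-1}.\tag{6}
$$

Each of the at most $K-1$ far experts contributes a factor of at least $\zeta^K\max(d,\Delta)$ to $P_*$. Since $\max(d,\Delta)\le2R$, it follows that $d\max(d,\Delta)^{2K-2}\le C\varepsilon$. Hence $e(\beta,B)\le C\psi_{2K-1}(\varepsilon)$. This argument does not use the accuracy of Step 1.

### B.4 The bound with $m=K$

Work also on the event of Lemma 3, with $\delta$ a small constant. Take $V$ empty and put

$$
\varrho=\max_k\|F_k\|,\qquad H_j=w_j\sum_k\pi_{k|j}F_k .
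$$

Lemma 1 gives $\max_j\|H_j\|\asymp\varrho$. For any function $a$ of polynomial growth,

$$
\mathrm E[a(X)F_Z(X)]=\int a\sum_jH_jf_j .\tag{7}
$$

We show that $\varrho\le C\varepsilon$.

*General model.* Let $f_+=\sum_lf_l$ and $\omega_j=f_j/f_+$. By (7), the Cauchy–Schwarz inequality and Lemma 2,

$$
\sum_j\mathrm E[\omega_jH_jF_Z]=\int\frac{(\sum_jH_jf_j)^2}{f_+}\ge\frac1K\Big(\int\Big|\sum_jH_jf_j\Big|\Big)^2\ge c\varrho^2 .
$$

Since $\int|\hat\omega_j-\omega_j|f_+\le(K+1)\delta$, replacing $\omega_j$ by $\hat\omega_j$ changes the left side by at most $C\sqrt\delta\,\varrho^2$. The new left side is a linear combination of $K^2$ expectations of the form in (5), with coefficients at most $C\varrho$. For small $\delta$, we obtain $\varrho\le C\varepsilon$.

*Separated means.* Let $E$ be the span of $\hat E$ and the slope vectors of $\beta$ and $B$. It has dimension at most $3K$. The projected densities $f_j^E$ have means $1/(2R)$ apart, and the $H_j$ are polynomials on $E$.

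If the $H_j$ are not all zero, then $\sum_jH_jf_j^E$ is a nonzero function with Gaussian tails, so one of its moments is nonzero. The projected parameters and the normalized polynomials range over a compact set. There are consequently constants $d_0$ and $c$ such that some monomial $q$ of degree at most $d_0$, in orthonormal coordinates of $E$, satisfies

$$
\Big|\int q\sum_jH_jf_j^E\Big|\ge c\varrho .
$$

These coordinates belong to $\mathcal U$. Equations (5) and (7) give $\varrho\le C\varepsilon$.

In both models, (6) now gives $e(\beta,B)\le C\psi_K(\varepsilon)$ for every $B\in\mathcal C$.

*The final step.* Suppose $e(\beta,B)\le r$ for all $B\in\mathcal C$. Then $e(\beta,\hat B)\le r$. Since $\beta\in\mathcal C$, Step 4 also gives $e(\hat B,\beta)\le r+1/N$. This proves the upper bounds in Theorem 1. ∎

### B.5 Exact transitions

Only the bound with $m=1$ in Theorem 3 needs a new argument. Compute $\hat E$ as before. Consider the models with $\Pi=I_K$ whose means are $1/(2R)$ apart after projection onto $\hat E$. By Lemma 3, they include the truth with probability at least $0.95$.

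Fit one of these models to the points set aside, by minimum distance over the half-spaces $\{u^Tx+ty\le a\}$, where $u$ is an element of $\hat E$ plus a $2Ks_0$-sparse vector. This class has VC dimension $O(v)$. Thus, with overall probability at least $0.9$, the fit and the truth differ on it by at most $C\sqrt{v/n}$.

Let $E$ be the span of $\hat E$ and the true and fitted slopes, and let $X_E$ be the projection of $X$ onto $E$. Both laws of $(X_E,Y)$ lie in a compact family of $K$-component Gaussian mixtures with separated means and weights bounded below. They differ by at most $C\sqrt{v/n}$ on every half-space.

On this family, the distance between parameters, after the best relabeling, is at most a constant times the half-space distance. To see this, suppose that along a sequence of pairs the half-space distance divided by the parameter distance tends to zero. Along a subsequence, both members converge to the same parameter after relabeling. The density differences divided by the parameter distances then converge in $L^1$, along a further subsequence, to $\sum_jH_j\phi_j$. Here the $\phi_j$ are distinct Gaussian densities and the $H_j$ are quadratics, not all zero. This limit integrates to zero on all half-spaces, so it vanishes, contradicting Lemma 2.

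Each expert is the regression of $Y$ on $X_E$ within its component, which is a Lipschitz function of the parameters. The error is therefore at most $C\sqrt{v/n}$. ∎

## Appendix C. Proof of Theorem 2

Let a uniform sign $\sigma$ select one of two laws. Write $\operatorname{mmse}$ for the minimum mean squared error. Then

$$
\mathcal L(P,P')=1-\operatorname{mmse}(\sigma\mid\text{data}).
$$

This shows that $\mathcal L$ decreases under data processing and that $\mathrm{TV}^2\le\mathcal L\le1$. Comparison with the Hellinger distance gives $\mathcal L(\otimes P_i,\otimes P_i')\le2\sum_i\mathcal L(P_i,P_i')$.

We use the hypercontractive inequality of Nelson (1973). Under a standard Gaussian measure, the operator $\mathsf U$ that multiplies the degree-$r$ Hermite component by $3^{-r/2}$ satisfies $\|\mathsf Ug\|_4\le\|g\|_2$.

### C.1 Replacing one observation by another

**Lemma 4.** *Let $O$ and $O'$ be outputs of two channels with input $A$. Let $\Psi$ be a bounded map from inputs to a Hilbert space, and let $\delta\ge0$. Assume the following.*

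*(a) For every law of $A$, every centered $u(A)\in L^2$ and every bounded $g$,*

$$
(\mathrm E[u\,g(O)])^2\le\big(\|\mathrm E[u\Psi(A)]\|^2+\delta\,\mathrm Eu^2\big)\,\mathrm E\operatorname{Var}(g(O)\mid A).
$$

*(b) For every $\theta$, some function of $O'$ has conditional mean $\langle\theta,\Psi(A)\rangle$ and conditional variance at most $\|\theta\|^2$, given $A$.*

*Let $S$ be any other data such that each output is conditionally independent of $(\sigma,S)$ given $A$. Then*

$$
\operatorname{mmse}(\sigma\mid S,O')\le\operatorname{mmse}(\sigma\mid S,O)+\delta .
$$

*Proof.* Condition on $S$ and let $f(A)=\mathrm E[\sigma\mid S,A]$. By orthogonality, it suffices to compare the errors in estimating $f$.

Let $(a,\theta)$ minimize $\mathrm E(f-a-\langle\theta,\Psi\rangle)^2+\|\theta\|^2$. Let $u$ be the residual and $r_*$ the minimum value. The normal equations give

$$
\mathrm Eu=0,\qquad\theta=\mathrm E[u\Psi],\qquad r_*=\mathrm Eu^2+\|\theta\|^2=\mathrm E[uf]\le1 .
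$$

By (b), $f$ can be estimated from $O'$ with error at most $r_*$.

Now let $g(O)$ be any bounded estimator. Put $\bar g=\mathrm E[g\mid A]$ and $V_g=\mathrm E\operatorname{Var}(g\mid A)$. By (a), $2\mathrm E[u\bar g]\le\|\theta\|^2+\delta+V_g$. Hence

$$
\mathrm E(f-g)^2=\mathrm E(f-\bar g)^2+V_g\ge2\mathrm E[u(f-\bar g)]-\mathrm Eu^2+V_g\ge r_*-\delta .\qquad∎
$$

**Lemma 5.** *Let $O\sim N(0,I+A)$, where $A$ is symmetric.*

*(i) On inputs with $\|A\|_F\le1/4$, condition (a) holds with $\delta=0$ and $\Psi(A)=\sqrt{C_0}\,(3^rA^{\otimes r})_{r\ge1}$, for an absolute constant $C_0\ge1$.*

*(ii) On inputs with $\|A\|_F\le L$ and $\|A\|_{\rm op}\le L/\sqrt p\le1/4$, condition (a) holds with $\delta=C_L/p^2$ and $\Psi(A)=\sqrt{C_L}\,\big(\sqrt{12^r/r!}\,A^{\otimes r}\big)_{r\ge1}$.*

*Proof.* Let $\ell_A$ be the density of $N(0,I+A)$ relative to $N(0,I)$. Function norms in this proof are taken under $N(0,I)$. Since $u$ is centered, for every constant $b$,

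$$
|\mathrm E[u\,g(O)]|\le\|g-b\|_{4/3}\,\|\mathrm E[u\ell_A]\|_4 .
$$

Choose an input $A_0$ at which the conditional variance of $g$ is at most its mean $V_g$, and set $b=\mathrm E[g\mid A=A_0]$. Hölder's inequality gives $\|g-b\|_{4/3}^2\le V_g\|1/\ell_{A_0}\|_2$. If $a_i$ are the eigenvalues of $A_0$, then

$$
\|1/\ell_{A_0}\|_2^2=\prod_i(1+a_i)^{3/2}(1+3a_i)^{-1/2}\le e^{C\|A_0\|_F^2}.
$$

Next, $\ell_A=\mathsf U\ell_{3A}$, and a Gaussian integral gives $\langle\ell_{3A},\ell_{3A'}\rangle=\det(I-9AA')^{-1/2}$. Let $A'$ be an independent copy of $A$, and put $t_r=\operatorname{tr}((AA')^r)$. Hypercontractivity yields

$$
\|\mathrm E[u\ell_A]\|_4^2\le\mathrm E\Big[u(A)u(A')\exp\Big(\sum_{r\ge1}\frac{9^rt_r}{2r}\Big)\Big].\tag{8}
$$

A product $t_{r_1}\cdots t_{r_j}$ with $r_1+\dots+r_j=r$ is the inner product of $A^{\otimes r}$ with a copy of $A'^{\otimes r}$ whose tensor indices have been permuted. Therefore

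$$
\big|\mathrm E[u(A)u(A')\,t_{r_1}\cdots t_{r_j}]\big|\le\|\mathrm E[uA^{\otimes r}]\|^2.\tag{9}
$$

The constant term in (8) contributes zero.

For (i), expand the exponential and apply (9). The total coefficient in degree $r$ is the coefficient of $z^r$ in $(1-9z)^{-1/2}$, which is at most $9^r$.

For (ii), we have $|t_r|\le L^2(L^2/p)^{r-1}$. The exponential in (8) thus equals

$$
e^{9t_1/2}\big(1+\tfrac{81}4t_2\big)+O_L(p^{-2}),
$$

uniformly in $A$ and $A'$. The remainder contributes at most $C_Lp^{-2}\mathrm Eu^2$. For the main term, apply (9) and note that the coefficients of $e^{9z/2}(1+81z^2/4)$ are bounded by those of $e^{12z}$. ∎

### C.2 From covariances to means

Let $\sigma$ select $(w,F)$ or $(w',F')$. In the matrix case, $x_i$ is the output of the channel in Lemma 5(ii), with input $A=\vartheta_{Z_i}$. The condition $L/\sqrt p\le1/4$ holds because $D\ge1/c$.

We verify (b) for a Gaussian observation of $A$. Let $W=6A+\xi$, with $\xi\sim N(0,I_D)$. The Hermite tensors satisfy $\mathrm E[\mathrm{He}_r(W)\mid A]=(6A)^{\otimes r}$. Hence

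$$
h(W)=\sqrt{C_L}\sum_{r\ge1}\frac{3^{-r/2}}{\sqrt{r!}}\langle\theta_r,\mathrm{He}_r(W)\rangle
$$

is unbiased for $\langle\theta,\Psi(A)\rangle$. Hypercontractivity gives $\|h\|_4^2\le C_L\|\theta\|^2$ under $N(0,I_D)$. By the Cauchy–Schwarz inequality,

$$
\mathrm E[h^2\mid A]\le C_Le^{18L^2}\|\theta\|^2.
$$

Averaging over $J=\lceil C_Le^{18L^2}\rceil$ independent copies of $W$ establishes (b). By sufficiency, these copies are equivalent to one observation $\kappa A+\xi$, where $\kappa=6\sqrt J$.

Apply Lemma 4 to $x_1,\dots,x_N$ in turn. At an additive cost of $CN/D$ in the upper bound on $\mathcal L$, we may replace the covariates by

$$
W_i=\kappa\vartheta_{Z_i}+\xi_i\in\mathbb R^D .
$$

When $D=p$, the covariates already have this form, with $\kappa=1$.

Standard Gaussian norm bounds give $\mathrm P(\mathcal E^c)\le Ce^{-cp}\le C/D$. Removing the conditioning on $\mathcal E$ changes the mmse of a sign by at most $C/D$. From now on the $\vartheta_k$ are exactly Gaussian.

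### C.3 From means to queries

Write $w$ for the weights selected by $\sigma$, and define

$$
M_{ii'}=\frac{\mathbb 1\{Z_i=Z_{i'}\}}{4Kw_{Z_i}}\in[0,\tfrac12],\qquad\eta=\frac{4K\kappa^2\lambda}D .
$$

Given $\sigma$, the $Z_i$ and the responses, the $D$ columns of the matrix with rows $W_i$ are independent $N(0,I_N+\eta M)$ vectors. We have $\|\eta M\|_F\le\eta N\le1/4$ when $N\le cD$. So Lemma 5(i) applies to each column, with input $A=\eta M$.

Let $a=18C_0\eta^2N^2$, which is at most $1/2$ for small $c$. Define a query channel as follows.

1. Draw $r\ge0$ with probability $(1-a)a^r$.
2. Draw $r$ independent uniform pairs $e_1,\dots,e_r\in\{1,\dots,N\}^2$.
3. Report these pairs, together with independent bits $\beta^{\rm q}_l\sim\operatorname{Bernoulli}(M_{e_l})$.

The estimator that equals $0$ when $r=0$, and otherwise equals

$$
\frac{\sqrt{C_0}\,(3\eta N^2)^r}{(1-a)a^r}\ \theta_r(e_1,\dots,e_r)\,\beta^{\rm q}_1\cdots\beta^{\rm q}_r,
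$$

is unbiased for $\langle\theta,\Psi(\eta M)\rangle$. Its second moment is at most

$$
\sum_{r\ge1}\frac{C_0}{1-a}\Big(\frac{9\eta^2N^2}a\Big)^r\|\theta_r\|^2\le\|\theta\|^2 .
$$

Lemma 4 therefore lets us replace all $D$ columns by independent uses of the query channel, without decreasing $\mathcal L$.

The queried pairs form a multigraph on $\{1,\dots,N\}$ that is independent of $\sigma$, the $Z_i$ and the responses. The total number of queries is negative binomial. For $r\le D$, its $r$th factorial moment is

$$
D(D+1)\cdots(D+r-1)\Big(\frac a{1-a}\Big)^r\le(4Da)^r .
$$

Any prescribed list of $r\le N$ edges, counted with multiplicity, is thus present with probability at most

$$
(8Da/N^2)^r\le(C/D)^r.\tag{10}
$$

The probability of a cycle, including loops and double edges, is at most $\sum_{r\ge1}(CN/D)^r\le C'N/D$. Since $\mathcal L\le1$, it remains to treat forests.

### C.4 The contribution of a tree

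Given a forest, its components carry independent data under each hypothesis. Write $\chi_r=\mathcal L(G_r,G_r')$. This sequence is nondecreasing, and $\chi_0=0$.

Consider a component with $t$ vertices, of which $r$ are labeled. For a set $S$ of its edges, let $u_S$ be the subprobability density of its responses on the event that all bits in $S$ equal one. This event forces $Z_i$ to be constant on each connected component $\mathcal T$ of the graph with edge set $S$.

Such a component is a tree and has $|\mathcal T|-1$ edges. If its common expert is $k$, it contributes the weight

$$
w_k^{|\mathcal T|}(4Kw_k)^{-(|\mathcal T|-1)}=(4K)^{-(|\mathcal T|-1)}w_k .
$$

Consequently $u_S$ is the density of

$$
(4K)^{-|S|}\bigotimes_{\mathcal T}G_{r(\mathcal T)},
$$

where $r(\mathcal T)$ counts the labeled vertices of $\mathcal T$. It follows that

$$
\frac12\int\frac{(u_S-u_S')^2}{u_S+u_S'}\le2t\chi_r .\tag{11}
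$$

Let $p_S$ be the corresponding density on the event that *exactly* the bits in $S$ equal one. Inclusion–exclusion gives

$$
p_S=\sum_{S_1\supseteq S}(-1)^{|S_1\setminus S|}u_{S_1}.
$$

Each bit is zero with conditional probability at least $1/2$. Hence $p_S\ge2^{-t}u_S\ge2^{-t}u_{S_1}$ for every $S_1\supseteq S$, and likewise under the second hypothesis. By the Cauchy–Schwarz inequality and (11), the divergence of the component is

$$
\frac12\sum_S\int\frac{(p_S-p_S')^2}{p_S+p_S'}\le16^t\cdot2t\chi_r\le C^t\chi_r .
$$

By Cayley's formula and (10), the expected number of tree components with $t$ vertices and $r$ labeled vertices is at most

$$
\binom nr\binom N{t-r}t^{t-2}(C/D)^{t-1}\le C^tn^rN^{t-r}D^{1-t}.
$$

Summing over components, the forests contribute at most

$$
2\sum_{r=1}^n\chi_r\sum_{t\ge r}C^tn^rN^{t-r}D^{1-t}\le C'n\sum_{r=1}^n(C'n/D)^{r-1}\chi_r
$$

when $N\le cD$. Adding the earlier errors of order $N/D$ proves Theorem 2. ∎

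## Appendix D. Lower Bounds

**Lemma 6.** *Let $\nu_t$, $0\le t\le t_0$, be probability measures with finitely many atoms, whose locations and weights are continuously differentiable in $t$. Suppose their first $m-1$ moments do not depend on $t$. Put $G_{r,t}=\int N(ha,1)^{\otimes r}\,d\nu_t(a)$. Then for $h\le1$ and $r\ge1$,*

$$
\mathcal L(G_{r,0},G_{r,t})\le C^rh^{2m}t^2,
$$

*where $C$ depends only on the path.*

*Proof.* By sufficiency, the $r$ observations are equivalent to one observation with $h$ replaced by $h\sqrt r$. Translate so that $\nu_0$ has mean zero. By Jensen's inequality, the density at $t=0$ relative to $N(0,1)$ is at least $e^{-Cr}$.

The difference $\delta_j$ between the $j$th moments of $\nu_t$ and $\nu_0$ is zero for $j<m$, and satisfies $|\delta_j|\le C^jt$ otherwise. The Hermite expansion of the density difference gives

$$
\mathcal L(G_{r,0},G_{r,t})\le e^{Cr}\sum_{j\ge m}\frac{(rh^2)^j\delta_j^2}{j!}\le e^{C'r}h^{2m}t^2 .\qquad∎
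$$

In each construction below, the experts are the constants $ha_k(t)$, with $a_k(0)=2k$ and $a'(0)\ne0$. We take

$$
h=\max\{\Delta,n^{-1/(2m)}\},\qquad t=c_1n^{-1/2}h^{-m}\le c_1,
$$

where $c_1$ is a small constant. The experts at times $0$ and $t$ satisfy Assumption 1. Their Hausdorff distance is at least $cht=cc_1\psi_m(n^{-1/2})$.

It suffices to show that the two data laws satisfy $\mathcal L\le1/4$. Their total variation distance is then at most $1/2$. An estimator with error below half the Hausdorff distance, with probability $0.9$ under each law, would force it to be at least $0.8$.

**Below the threshold, $m=2K-1$.** The map

$$
(a,w)\mapsto\Big(\sum_kw_ka_k^j\Big)_{0\le j\le2K-1}
$$

has a nonsingular Jacobian at $a_k=2k$, $w_k=1/K$, because that Jacobian is a rescaled confluent Vandermonde matrix. The inverse function theorem gives a path on which the last moment increases by $t$ and the others stay fixed. If $a'(0)$ were zero, the first $K$ equations would force $w'(0)=0$, contradicting the last equation. So $a'(0)\ne0$.

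Use the priors of Theorem 2, with weights $w(t)$ and $F_k=N(ha_k(t),1)$. On $\mathcal E$, the Gaussian formula for the Hellinger affinity gives $\int\sqrt{f_kf_l}\le e^{-c\lambda}$ for $k\ne l$, with an absolute constant $c$. The Bayes error is therefore at most $K^2e^{-c\lambda}$. Choose $\lambda$ large in terms of $(K,\gamma)$, and then choose $R_0$. Every parameter in the support of either prior now belongs to the model, and has $\Pi=I_K$.

Theorem 2 and Lemma 6 give

$$
\mathcal L\le C\frac ND+Cnh^{2m}t^2\sum_{r\ge1}\Big(\frac{Cn}D\Big)^{r-1}\le C'\Big(\frac ND+c_1^2\Big)\le\frac14
$$

when $N/D$ and $c_1$ are small. This proves the lower bound below the threshold in Theorems 1 and 3.

**Any $N$, with $m=K$.** Fix equally weighted clusters with identity covariance and widely spaced means on the first axis. Choose $\Pi(0)$ with positive entries and close to $I_K$, so that Assumptions 2 and 3 hold strictly. Set

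$$
a_k(t)=2k+t,\qquad V(t)=\big(a_k(t)^i\big)_{0\le i<K,\ 1\le k\le K},\qquad\Pi(t)=V(t)^{-1}V(0)\Pi(0).
$$

For small $t$, the matrix $\Pi(t)$ is stochastic and the assumptions still hold. Within each cluster, the first $K-1$ moments of $a_Z(t)$ do not depend on $t$.

Reveal every $\tilde Z_i$ and the covariate law. The covariates then carry no further information about $t$. Lemma 6 with $r=1$ gives $\mathcal L\le Cnh^{2K}t^2=Cc_1^2\le1/4$.

**Any $N$, with exact transitions and $m=1$.** Use the same clusters and $a_k(t)=2k+t$, keeping $\Pi=I_K$. The same argument gives $\mathcal L\le Cnh^2t^2\le1/4$.

This completes the proofs of Theorems 1 and 3. Corollary 1 follows by setting $\Delta=0$. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM* 67.

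Azar, E. and Nadler, B. (2024). Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.

Bakshi, A., Diakonikolas, I., Jia, H., Kane, D., Kothari, P. and Vempala, S. (2022). Robustly learning mixtures of $k$ arbitrary Gaussians. *STOC*.

Banks, J., Moore, C., Verzelen, N., Vershynin, R. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Castelli, V. and Cover, T. (1996). The relative value of labeled and unlabeled samples in pattern recognition with an unknown mixing parameter. *IEEE Trans. Inform. Theory* 42.

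Doss, N., Wu, Y., Yang, P. and Zhou, H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Henry, M., Kitamura, Y. and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5.

Ho, N., Yang, C.-Y. and Jordan, M. (2022). Convergence rates for Gaussian mixtures of experts. *J. Mach. Learn. Res.* 23.

Jacobs, R., Jordan, M., Nowlan, S. and Hinton, G. (1991). Adaptive mixtures of local experts. *Neural Computation* 3.

Kwon, O.-R., Mukherjee, G. and Bien, J. (2024). Semi-supervised learning of noisy mixture of experts models. arXiv:2410.09039.

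Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64.

Moore, T., Campbell, J. and Feng, H. (2001). A fuzzy logic classification scheme for selecting and blending satellite ocean color algorithms. *IEEE Trans. Geosci. Remote Sensing* 39.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Nguyen, H., Nguyen, T., Nguyen, K. and Ho, N. (2024). Towards convergence rates for parameter estimation in Gaussian-gated mixture of experts. *AISTATS*.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Ţifrea, A., Yüce, G., Sanyal, A. and Yang, F. (2023). Can semi-supervised learning use all the data effectively? A lower bound perspective. arXiv:2311.18557.

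van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vidal, R., Ma, Y. and Sastry, S. (2005). Generalized principal component analysis. *IEEE Trans. Pattern Anal. Mach. Intell.* 27.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
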